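\documentclass[prb,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\U}{{\cal U}}
\newcommand{\W}{{\cal W}}
\newcommand{\PP}{{\cal P}}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\tr}{{\rm tr}\,}

\begin{document}

\title{One-dimensional replica field theory, Painlev\'e V, and exact
correlations in a unitary random band matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Exact solvability of zero-dimensional replica $\sigma$ models is extended
to a one-dimensional chain in the unitary symmetry class. The underlying
band matrix has $L$ sites with $M$ channels each and consists of two layers
of independent Haar unitary gates. For all $L$, $M$ and all complex replica
indices $n$, its two-point replica partition function obeys a Toda lattice
equation and is determined by an explicit $M\times M$ determinant. For real
$n>-1/2$, the normalised partition function tends to the Painlev\'e V
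function of the zero-dimensional theory when $M\to\infty$ and $L/M\to0$.
The replica limit is taken rigorously at finite size. It gives the exact
two-point Green's function, whose limit is found for $L,M\to\infty$ with
$L/M\to\ell<\infty$. This includes the critical bandwidth.
\end{abstract}

\maketitle

The replica method extracts spectral correlations from the behaviour, near
$n=0$, of averaged $n$th powers of spectral determinants. A $\sigma$ model
represents such an average only at integer $n$, and integer values alone do
not single out a function of $n$. Kanzieper \cite{K} approached this
problem through integrability, for full random matrices, whose $\sigma$
models are zero-dimensional. In the unitary class the partition functions
form a Toda lattice and reduce to Painlev\'e transcendents with $n$ as a
parameter. He justified the resulting continuation for the one-point
function of the Gaussian unitary ensemble. For the microscopic two-point
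function he assumed it, and recovered the Wigner--Dyson law from
\begin{equation}\label{pv}
\tau_n(x)=\exp\int_0^x\frac{\sigma(y)-n^2}{y}\,dy,\qquad
(x\sigma'')^2=(\sigma-x\sigma')\,[\sigma-x\sigma'+4\sigma'(\sigma'+n)]
\end{equation}
(a factor $e^{nx/2}$ is omitted).

Here the two-point theory is solved in one spatial dimension, with the
continuation proved. Take $L$ sites, each carrying ${\mathbb C}^M$, and put
$N=ML$. Let $g_0,\dots,g_L$ be independent Haar unitaries. The gate
$g_0\in U(M)$ acts on site $1$, the gate $g_L\in U(M)$ on site $L$, and
$g_k\in U(2M)$ on sites $k,k+1$ for $0<k<L$. The product
\[
\U=\Big(\bigoplus_{k\ {\rm even}}g_k\Big)\Big(\bigoplus_{k\ {\rm odd}}g_k\Big)
\]
is an $N\times N$ unitary matrix with bandwidth of order $M$. At $L=1$ it
is the circular unitary ensemble (CUE), which is the zero-dimensional case.

For $|t_k|<1$, let $D$ multiply site $k$ by $\sqrt{t_k}$. The replica
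partition function is
\begin{equation}\label{Z}
Z_n^M(t)=\big\langle\det{}^n(1-D\U)\,\det{}^n(1-\U^\dagger D)\big\rangle,
\qquad n\in{\mathbb C},
\end{equation}
where $\det^n=\exp(n\,\tr\log)$ and $t=(t_1,\dots,t_L)$. Write
$\det^n(1-D\U)=\sum_\nu f_\nu(n)\prod_k t_k^{\nu_k/2}$. The law of $\U$ is
unchanged by left multiplication with a phase on each site, so
\begin{equation}\label{series}
Z_n^M(t)=\sum_{\nu_1,\dots,\nu_L\ge0}
\big\langle f_\nu(n)\overline{f_\nu(\bar n)}\big\rangle\prod_k t_k^{\nu_k},
\qquad Z_n^M(0)=1 .
\end{equation}
These Taylor coefficients are polynomials in $n$, and they are nonnegative
for real $n$. When all $t_k=e^{-x/N}$ with ${\rm Re}\,x>0$, the same
invariance gives
\begin{equation}\label{G}
Z_n^M=1+n^2z(x)+O(n^3),\qquad
z(x)=\sum_{j\ge1}\frac{e^{-jx/N}}{j^2}\langle|\tr\U^j|^2\rangle,\qquad
G_N(x):=z''(x).
\end{equation}
The function $G_N$ is the connected two-point Green's function. Indeed,
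smooth the level density, normalised to mean one, by the Poisson kernel of
radius $e^{-\eta/N}$. Its covariance at angular distance $s/N$ is then
$2\,{\rm Re}\,G_N(2\eta+is)$.

{\it Earlier exact results}.---Three lines of work are relevant.

(i) Splittorff and Verbaarschot \cite{SV} took the replica limit in the
Toda equation itself and found a fermion--boson factorisation. Bosonic
replicas and the orthogonal class were treated in Refs.~\cite{OK,VK}. All
these theories are zero-dimensional, and Ref.~\cite{VK} names an exact
replica theory of band matrices as a goal. Noninteger moments for circular
$\beta$ ensembles are studied in Ref.~\cite{CMNN}.

For the CUE, Eq.~(\ref{pv}) follows from Theorem~1.1 of Claeys, Its and
Krasovsky \cite{CIK}. We use their result in this form: for $L=1$ and real
$n>-1/2$,
\begin{equation}\label{cik}
Z_n^M(e^{-x/M})/Z_n^M(1)\longrightarrow\tau_n(x)\qquad(M\to\infty),
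\end{equation}
locally uniformly in $x>0$. Here $\sigma$ is their solution of the equation
in (\ref{pv}). It is real analytic on $(0,\infty)$, has $\sigma(0+)=n^2$,
and decays exponentially at infinity.

(ii) In the physics of disordered wires, the supersymmetric $\sigma$ model
\cite{EL} predicts a crossover from Wigner--Dyson to Poisson statistics at
bandwidth of order $\sqrt N$ \cite{FM}. Within that model, Altland and
Fuchs \cite{AF} expressed the two-level function through the two
differential operators that appear in Theorem~4 below. The reduction of the
unitary class to free fermions goes back to Beenakker and Rejaei \cite{BR}.
Nonperturbative, but nonrigorous, replica calculations for wires appear in
Ref.~\cite{AKT}.

(iii) For Hermitian band matrices, Wigner--Dyson statistics have been
proved above the critical bandwidth \cite{SS,YY}, and localisation below it
\cite{Dr}. At the critical bandwidth, T.~Shcherbina \cite{S} found the
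second moment of characteristic polynomials, which corresponds to $n=1$. We
know of no earlier solution of a band model at arbitrary $n$ and $M$. Nor
do we know of a rigorous derivation of the two-point Green's function at
bandwidth of order $\sqrt N$.

{\it Fermionic replicas on a chain}.---Throughout,
\[
K=n+M-1,\qquad \vartheta_k=t_k\,\partial/\partial t_k .
\]
We write $(x)_j$ and $x^{\underline j}$ for rising and falling factorials,
$\Delta$ for the Vandermonde determinant, $s_\lambda$ for Schur functions,
and $\lambda'$ for the conjugate partition \cite{Mac}. In this section $n$
is a positive integer, and proportionality constants do not depend on $t$.

(i) We first obtain the $\sigma$ model. This step is Zirnbauer's
colour--flavour transformation \cite{Zi}; see also Ref.~\cite{BG}. After the
harmless change $\U\to-\U$, the quantity averaged in (\ref{Z}) becomes
\[
\det{}^nD\;\det{}^{-n}\U\;\det{}^n(1+D\U)\,\det{}^n(1+D^{-1}\U).
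\]
The last two factors form a trace over
$\Lambda({\mathbb C}^N\otimes{\mathbb C}^{2n})
\cong(\Lambda{\mathbb C}^{2n})^{\otimes N}$.

Average the action of a gate $g\in U(m)$ on
$\Lambda({\mathbb C}^m\otimes{\mathbb C}^{2n})$ against $\det^{-n}g$. This
gives the orthogonal projector onto the vectors that transform by $\det^n$.
By skew Howe duality \cite{Ho}, these vectors form an irreducible $U(2n)$
module. It contains $\omega^{\otimes m}$ whenever
$\omega\in\Lambda^n{\mathbb C}^{2n}$ is the unit vector of an $n$-plane.
By Schur's lemma, the projector is a multiple of
$\int(|\omega\rangle\langle\omega|)^{\otimes m}d\omega$, the integral being
over $U(2n)/U(n)\times U(n)$. Taking the trace channel by channel gives
\begin{equation}\label{sigma}
Z_n^M\propto\int\prod_{k=0}^L d\omega_k\prod_{k=1}^L
\Big[\langle\omega_k|t_k^{\hat r}|\omega_{k-1}\rangle
\langle\omega_{k-1}|\omega_k\rangle\Big]^M .
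\end{equation}
Here $\hat r$ counts the factors from the first summand of
${\mathbb C}^n\oplus{\mathbb C}^n$. For even $k$ the trace produces the link
with its two nodes interchanged. This has no effect, because the averaged
link (\ref{link}) below is symmetric.

(ii) We next integrate out the angular variables. Write a plane as the
graph $\{(Aw,w)\}$ of an $n\times n$ matrix $A$. Then
\[
\langle\omega_{\tilde A}|t^{\hat r}|\omega_A\rangle
=\frac{\det(1+t\tilde A^\dagger A)}
{\sqrt{\det(1+A^\dagger A)\det(1+\tilde A^\dagger\tilde A)}} .
\]
Let $y_i/(1-y_i)$ be the eigenvalues of $A^\dagger A$. The $y_i$ have
density proportional to $\Delta(y)^2$ on $[0,1]^n$.

Expand $\det^M(1+X)=\sum_\lambda s_{\lambda'}(1^M)s_\lambda(X)$, where
$\lambda$ has at most $n$ rows and $M$ columns. By Schur orthogonality, the
average of one link over $A\to uAu'$, with $u,u'\in U(n)$, is
\begin{equation}\label{link}
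\sum_\lambda t^{|\lambda|}S_\lambda(y)S_\lambda(\tilde y),\qquad
S_\lambda(y)=\frac{s_{\lambda'}(1^M)}{s_\lambda(1^n)}\,
s_\lambda\Big(\frac{y}{1-y}\Big)\prod_i(1-y_i)^M .
\end{equation}
The chain is open, so the links can be averaged one after another.

Put $l_j=\lambda_j+n-j\in\{0,\dots,K\}$. The hook-content formula gives
\begin{equation}\label{hook}
s_{\lambda'}(1^M)/s_\lambda(1^n)\propto\prod_j\binom K{l_j},
\end{equation}
with a constant independent of $\lambda$. Hence
$S_\lambda\propto\det[B_{l_j}(y_i)]/\Delta(y)$, where
$B_l(y)=\binom Kl y^l(1-y)^{K-l}$. Define
\[
\Theta(l,m)=(K+1)\int_0^1B_l(y)B_m(y)\,dy,\qquad 0\le l,m\le K .
\]
By Andr\'eief's identity, each inner node contributes a minor of $\Theta$.
Each end node contributes a multiple of
$\det[(l_j+1)_{i-1}]=\pm\Delta(l)$. Therefore
\begin{equation}\label{chain}
Z_n^M\propto\sum_{\lambda^1,\dots,\lambda^L}\Delta(l^1)\Delta(l^L)
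\prod_{k=1}^{L-1}\det\big[\Theta(l^k_i,l^{k+1}_j)\big]_{i,j=1}^n
\prod_{k=1}^Lt_k^{|\lambda^k|}.
\end{equation}

The matrix $\Theta$ is symmetric and stochastic. Binomial and beta moments
give
\begin{equation}\label{mom}
\sum_m\Theta(l,m)\,m^{\underline j}=\theta_j\,(l+1)_j,\qquad
\theta_j=K^{\underline j}/(K+2)_j .
\end{equation}
So $\Theta$ preserves the degree of polynomials, and its eigenvalues are
$\theta_0,\dots,\theta_K$.

{\it Toda lattice and exact continuation}.---In (\ref{chain}) the replica
index is still a number of particles. A particle--hole transformation makes
it a parameter. For $K\in{\mathbb C}$ and integers $l,m\ge0$, set
\begin{equation}\label{T}
v(l)=\binom Kl,\qquad
u_r(l)=\binom{K-r}{l-r}\frac{(K+2)_r}{(l+1)_{r+1}},\qquad
T(l,m)=\sum_{r=0}^{\min(l,m)}(2r+1)\,u_r(l)u_r(m).
\end{equation}
All of these are polynomials in $K$. Define
\[
\Phi_K(t)=\sum_{l_1,\dots,l_L\ge0}v(l_1)T(l_1,l_2)\cdots
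T(l_{L-1},l_L)v(l_L)\prod_kt_k^{l_k},\qquad
\W_M=\det\big[\vartheta_1^i\vartheta_L^j\Phi_K\big]_{i,j=0}^{M-1}.
\]

{\bf Theorem 1.} {\it Let $L,M\ge1$, $n\in{\mathbb C}$ and $K=n+M-1$. The
series $\Phi_K$ converges for $|t_k|<1$, and}
\begin{equation}\label{main}
\W_M=c_M\,(t_1\cdots t_L)^{M(M-1)/2}\,Z_n^M(t),\qquad
c_M=\prod_{r=0}^{M-1}(K^{\underline r})^2\big[(2r+1)u_r(r)^2\big]^{L-1}.
\end{equation}
{\it With the convention $Z^0_n=1$, the function $Z=Z_n^M$ obeys the Toda
lattice equation}
\begin{equation}\label{toda}
Z\,\vartheta_1\vartheta_LZ-\vartheta_1Z\,\vartheta_LZ
=n^2\left[\frac{(2M+n)^2}{4(4M^2-1)}\right]^{L-1}t_1\cdots t_L\;
Z_{n+1}^{M-1}Z_{n-1}^{M+1}.
\end{equation}

The constant $c_M$ vanishes only at finitely many negative integers $n$.
There (\ref{main}) determines $Z_n^M$ by continuity in $n$.

{\it Proof.} Let $n$ first be a positive integer. We invert $\Theta$; the
formula is that for the dual Bernstein basis \cite{Ju}. The explicit sum
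for Jacobi polynomials reads
\[
\pi_r(y):=y^rP^{(2r+1,0)}_{K-r}(1-2y)
=(K+1)\sum_{l=r}^K(-1)^{l-r}u_r(l)B_l(y),\qquad 0\le r\le K .
\]
Jacobi orthogonality and Rodrigues' formula give
$\int_0^1\pi_r\pi_s\,dy=\delta_{rs}/(2r+1)$. It follows that
\begin{equation}\label{inv}
\Theta^{-1}(l,m)=(K+1)(-1)^{l+m}T(l,m),\qquad 0\le l,m\le K .
\end{equation}

Let $\mu=\lambda'$ and $m_i=\mu_i+M-i$ for $1\le i\le M$. The numbers
$K-m_i$ form the complement of $\{l_j\}$ in $\{0,\dots,K\}$. Also
$\Theta(K-l,K-m)=\Theta(l,m)$. By (\ref{inv}) and Jacobi's theorem on
complementary minors, each minor in (\ref{chain}) is a fixed multiple of
$\det[T(m^k_i,m^{k+1}_j)]$. Equation (\ref{hook}), with $n$ and $M$
interchanged, gives $\Delta(l)\propto\Delta(m)\prod_iv(m_i)$.

For partitions with at most $M$ rows, define
\[
\Omega(\mu)\propto\Delta(m)\prod_{i=1}^Mv(m_i),\qquad
\TT(\mu,\tilde\mu)\propto\det[T(m_i,\tilde m_j)]_{i,j=1}^M,
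\]
normalised by $\Omega(\emptyset)=\TT(\emptyset,\emptyset)=1$. Thus
$\Omega(\mu)=s_{\mu'}(1^n)$. Since $Z_n^M(0)=1$, we obtain
\begin{equation}\label{dual}
Z_n^M(t)=\sum_{\mu^1,\dots,\mu^L}\Omega(\mu^1)\TT(\mu^1,\mu^2)\cdots
\TT(\mu^{L-1},\mu^L)\Omega(\mu^L)\prod_kt_k^{|\mu^k|}.
\end{equation}
The restriction $m_i\le K$ can be dropped here. Indeed, $T(l,m)=0$ for
$l\le K<m$, so the number of indices above $K$ is constant along the chain.
If that number is positive, $\Omega$ vanishes.

Each Taylor coefficient on the right of (\ref{dual}) is now a finite sum of
rational functions of $n$. By (\ref{series}), the coefficient on the left
is a polynomial. They agree at all positive integers, so (\ref{dual}) holds
for every complex $n$ with $c_M\ne0$. At $M=1$ it says $\Phi_K=Z_K^1$, which
proves convergence.

For general $M$, the Cauchy--Binet formula expands $\W_M$ into the
unnormalised form of (\ref{dual}). By the triangular factorisation in
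(\ref{T}), the term with all $\mu^k=\emptyset$ is
$c_M(t_1\cdots t_L)^{M(M-1)/2}$. This proves (\ref{main}).

Finally, the Desnanot--Jacobi identity at fixed $K$ is
\begin{equation}\label{dj}
\W_M\,\vartheta_1\vartheta_L\W_M-\vartheta_1\W_M\,\vartheta_L\W_M
=\W_{M+1}\W_{M-1}.
\end{equation}
Using $u_r(r)=r!\,(K+2)_r/(2r+1)!$, one finds that $c_{M+1}c_{M-1}/c_M^2$
is the constant in (\ref{toda}). The exceptional values of $n$ follow by
continuity. $\square$

The end vectors of the chain have the following invariance property, which
will be used twice.

{\bf Lemma.} {\it Let $Q$ be a polynomial of degree $i$, and let
${\rm Re}\,K>i-1$. Then}
\[
\sum_{m\ge0}T(l,m)v(m)Q(m)=v(l)\tilde Q(l),
\]
{\it where $\tilde Q$ is a polynomial with $\deg(\tilde Q-\gamma_iQ)<i$ and
$\gamma_i=i!\,\Gamma(2K+2-i)/\Gamma(K+2)^2$. For each $l$ the sum converges
absolutely and locally uniformly in $K$.}

{\it Proof.} The terms are $O(m^{i-2{\rm Re}K-3})$, which gives
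convergence.

Suppose that $K\ge i$ is an integer. The vectors $(-1)^lv(l)Q(l)$ with
$\deg Q\le i$ form the orthogonal complement of the polynomials of degree
less than $K-i$ on $\{0,\dots,K\}$. By (\ref{mom}) these complements are
invariant under $\Theta$, which acts on their successive quotients by
$\theta_{K-i}$. The claim follows from (\ref{inv}), because
$\gamma_i=1/[(K+1)\theta_{K-i}]$.

For general $K$, insert (\ref{T}) and expand $Q$ in the
$(m-r)^{\underline p}$, $p\le i$. Each resulting sum over $m$ is a
polynomial in $K$ times the Gauss sum
\[
{}_2F_1(r+p-K,\,r+p-K;\,2r+p+2;\,1)
=\frac{\Gamma(2r+p+2)\Gamma(2K+2-p)}{\Gamma(K+r+2)^2}.
\]
So the left side is $\gamma_0$ times a rational function of $K$. Define
$\tilde Q$ by interpolation at $l=0,\dots,i$, where $v(l)\neq0$. After
division by $\gamma_0$, both assertions are rational identities in $K$.
They hold at all large integers, and hence in general. $\square$

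{\it Painlev\'e V beyond zero dimensions}.---The Toda lattice at noninteger
$n$ shows that (\ref{pv}) stays valid for every bandwidth much larger than
$\sqrt N$. Write $\hat Z_n^M(t)=Z_n^M(t)/Z_n^M(1,\dots,1)$.

{\bf Theorem 2.} {\it Fix real $n>-1/2$ and $x>0$, and put all
$t_k=e^{-x/N}$. Then $Z_n^M(1,\dots,1)$ is finite, and
$\hat Z_n^M(t)\to\tau_n(x)$ whenever $M\to\infty$ and $L/M\to0$.}

{\it Proof.} The series $\Phi_K=Z_K^1$ has nonnegative coefficients. We may
therefore let $t_L\uparrow1$ in the entries of $\W_M$ and sum over $l_L$
first. By the Lemma, this acts on the columns by a triangular matrix. The
result is $\gamma_0\cdots\gamma_{M-1}$ times the determinant for $L-1$
sites. The same holds at the other end. For one site at $t_1=1$, the entries
$\sum_lv(l)^2l^{i+j}$ are finite, since $i+j\le2M-2<2K+1$.

Thus $\hat Z_n^M$ is the probability generating function of a random vector
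$(\nu_1,\dots,\nu_L)$. Any $k$ consecutive components have the law that
belongs to a chain of $k$ sites. With $\bar\nu=L^{-1}\sum_k\nu_k$, the
quantity in the theorem is $\E\,e^{-x\bar\nu/M}$.

(i) Let $n>1/2$. The preceding argument then applies also to $\W_{M+1}$,
whose replica index is $n-1$. At $t=(1,\dots,1)$, Eq.~(\ref{dj}) gives
${\rm Cov}(\nu_1,\nu_L)=\W_{M+1}\W_{M-1}/\W_M^2$. Since
$\gamma_M/\gamma_{M-1}=M/(M+2n)$, we obtain
\begin{equation}\label{cov}
{\rm Cov}(\nu_i,\nu_j)=V\Big(\frac M{M+2n}\Big)^{|i-j|},\qquad
V=\frac{n^2M(M+2n)}{4(4n^2-1)} .
\end{equation}

To verify the value of $V$, note that it is rational in $n$. This follows
from Gauss's sum applied to the moments of $v(l)^2$. For integer $n$ and
$L=1$, the sum (\ref{chain}) is, up to a power of $t_1$, an $n\times n$
Hankel determinant for the weight $t_1^l$ on $\{0,\dots,K\}$. So $V$ is the
recurrence coefficient $n^2[(K+1)^2-n^2]/[4(4n^2-1)]$ of the discrete
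Chebyshev polynomials, as claimed.

By (\ref{cov}), $\E(\nu_i-\nu_j)^2=O(ML)$. Hence $\nu_1/M$, $\nu_L/M$ and
$\bar\nu/M$ differ by $O(\sqrt{L/M})$ in mean-square norm. In particular,
\[
\E\,e^{-x\bar\nu/M}-\E\,e^{-x\nu_1/M}\to0 .
\]
The second term is the CUE ratio in (\ref{cik}), which settles this case.

(ii) Let $-1/2<n\le1/2$. Apply (\ref{toda}) with indices $(n+1,M-1)$ and
divide by its value at $t=(1,\dots,1)$. With $Y=\hat Z_{n+1}^{M-1}$, and
with the $\nu_k$ now belonging to $Y$, this gives
\[
\hat Z_n^M=e^{x/M}\,
\frac{Y\,\vartheta_1\vartheta_LY-\vartheta_1Y\,\vartheta_LY}
{{\rm Cov}(\nu_1,\nu_L)\;\hat Z_{n+2}^{M-2}} .
\]
For $i,j\in\{0,1\}$,
\[
M^{-i-j}\vartheta_1^i\vartheta_L^jY
=\E\big[(\nu_1/M)^i(\nu_L/M)^je^{-x\bar\nu/M}\big].
\]
The functions $y^pe^{-xy}$ are bounded and Lipschitz on $[0,\infty)$. By
(i) we may replace $\nu_1$ and $\nu_L$ by $\bar\nu$, and then $\bar\nu$ by
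$\nu_1$, with error $o(1)$. These expectations are therefore bounded and
within $o(1)$ of their values for $L=1$.

By (i) and (\ref{cov}), the denominator divided by $M^2$ has a positive
limit, the same as for $L=1$. So $\hat Z_n^M$ has the same limit as for
$L=1$, and (\ref{cik}) completes the proof. $\square$

{\it The replica limit at finite size}.---At $n=0$ the chain splits into a
compact and a noncompact part. The compact part is $\Theta$ with $K=M-1$.
The noncompact part is the symmetric stochastic matrix
\[
P(a,a')=M\int_0^\infty p_a(y)p_{a'}(y)\,dy,\qquad
p_a(y)=\binom{M+a}a\frac{y^a}{(1+y)^{M+1+a}},\qquad a,a'\ge0 .
\]
On pairs $(a,b)$ with $a\ge0$ and $0\le b<M$, put
\[
\PP=P\otimes\Theta,\qquad h=a+b+1,\qquad R=e^{-xh/N},\qquad
\psi=1/h,\qquad \chi=(R-1)\psi .
\]
Let $(\cdot,\cdot)$ be the $\ell^2$ pairing. Note that $\psi\in\ell^2$ and
that $\PP$ is a contraction.

{\bf Theorem 3.} {\it For all $L,M\ge1$ and $x>0$, the function $z$ of
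(\ref{G}) is}
\begin{equation}\label{exact}
z(x)={\rm const}+L\,(\psi,\chi)
+\sum_{k=1}^{L-1}(L-k)\,\big(\chi,\PP(R\PP)^{k-1}\chi\big),
\end{equation}
{\it where the constant does not depend on $x$.}

{\it Proof.} We expand (\ref{dual}) in $n$. Let $d(\mu)$ be the number of
$m_i\ge M$, that is, the number of diagonal boxes of $\mu$. At $n=0$ the
matrix $T$ is block diagonal, with blocks $\{l<M\}$ and $\{l\ge M\}$. Hence
\[
\Omega(\mu)=O(n^{d(\mu)}),\qquad
\TT(\mu,\tilde\mu)=O(n^{|d(\mu)-d(\tilde\mu)|}).
\]
A term of (\ref{dual}) thus contributes at order $n^2$ only if the $\mu^k$
are hooks on one interval of sites and are empty elsewhere.

The hook $\mu=(a+1,1^b)$ has size $h$. Its index set is obtained from
$\{0,\dots,M-1\}$ by removing $M-1-b$ and adding $M+a$. The hook-content
formula gives $\Omega(\mu)=n(-1)^a\psi+O(n^2)$.

We next compute $\TT$ between hooks at $n=0$. There $u_r(M+a)=0$ for $r<M$,
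and Rodrigues' formula gives
\[
u_{M+s}(M+a)=(-1)^a\binom{M+a}a
\int_0^1w^aP_s^{(0,2M)}(1-2w)\,(1-w)^{2M}dw .
\]
These Jacobi polynomials have squared norms $1/(2M+2s+1)$. Parseval's
identity and the substitution $w=y/(1+y)$ yield
\[
T(M+a,M+a')=(-1)^{a+a'}P(a,a')/M .
\]
By (\ref{inv}) and Cramer's rule, the other block contributes the factor
$M\Theta(b,b')$. So $\TT=(-1)^{a+a'}\PP$ between hooks at $n=0$.

It remains to find the amplitude $\phi$ defined by
$\TT(\mu,\emptyset)=n(-1)^a\phi(a,b)+O(n^2)$. The Lemma and the
Cauchy--Binet formula give $\TT\Omega=\kappa(n)\Omega$, with sums converging
uniformly near $n=0$. We have $\kappa(0)=1$, because $\Omega$ is supported
on $\emptyset$ at $n=0$. The terms of order $n$ at a hook then give
\[
\phi=\psi-\PP\psi .
\]

The signs $(-1)^a$ cancel along the chain. Summing over the intervals that
carry hooks, we find
\[
z=(\psi,q_L)+\sum_{j<L}(\phi,q_j),\qquad
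q_1=R\psi,\qquad q_{j+1}=R(\PP q_j+\phi).
\]
Put $q_j=\psi+e_j$. Then $e_1=\chi$ and $e_{j+1}=\chi+R\PP e_j$. Up to a
constant,
\[
z=\sum_{j\le L}(\psi,e_j)-\sum_{j<L}(\psi,\PP e_j)
=L(\psi,\chi)+\sum_{j<L}(\chi,\PP e_j).
\]
Inserting $e_j=\sum_{k<j}(R\PP)^k\chi$ gives (\ref{exact}). $\square$

{\it Level correlations at the critical bandwidth}.---Let $X^{\rm f}$ and
$X^{\rm b}$ be the diffusions on $[0,1]$ and on $[0,\infty)$ with the
respective generators
\[
\ell\,\partial_y\,y(1-y)\,\partial_y
\qquad{\rm and}\qquad
\ell\,\partial_y\,y(1+y)\,\partial_y .
\]
Their stochastic equations are well posed by the Yamada--Watanabe theorem.
Define
\[
F^{\rm f}_s(x)=\int_0^1\E_y\,e^{-x\int_0^sX^{\rm f}}dy,\qquad
F^{\rm b}_s(x)=\int_0^\infty\E_y\,e^{-x\int_0^sX^{\rm b}}dy,
\]
where $y$ is the starting point.

{\bf Theorem 4.} {\it Let $L,M\to\infty$ with $L/M\to\ell\in[0,\infty)$.
Then $G_N$ converges locally uniformly in ${\rm Re}\,x>0$ to an analytic
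function $G$. For real $x>0$,}
\begin{equation}\label{cross}
G(x)=\frac1x+\frac{d^2}{dx^2}\int_0^1(1-s)
\Big[x^2F^{\rm f}_s(x)F^{\rm b}_s(x)-\frac xs\Big]ds .
\end{equation}

{\it Proof.} Fix $x>0$ and put $\varepsilon=x/N$. The second derivative of
$L(\psi,\chi)$ is $LN^{-2}\sum_{a,b}e^{-\varepsilon h}$. It tends to $1/x$
locally uniformly, since $\varepsilon M=x/L\to0$.

For the other terms of (\ref{exact}), let $(a_j,b_j)$ be the Markov chain
with transition matrix $\PP$, and put $h_j=a_j+b_j+1$. Since
$\chi=-\varepsilon\int_0^1e^{-\varepsilon\alpha h}d\alpha$,
\[
\big(\chi,\PP(R\PP)^{k-1}\chi\big)
=\varepsilon^2\int_0^1\!\!\int_0^1I_k\,d\alpha\,d\alpha',\qquad
I_k=\sum_{a,b}\E_{a,b}\,
e^{-\varepsilon(\alpha h_0+h_1+\dots+h_{k-1}+\alpha'h_k)} .
\]
Let $w=k-1+\alpha+\alpha'$ be the sum of the weights in the exponent.

(i) We first bound $I_k$ uniformly in $k$. Counting measure is invariant
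under $\PP$, so convexity of the exponential gives
\begin{equation}\label{up}
I_k\le\sum_{a,b}e^{-\varepsilon wh}\le\frac M{\varepsilon w}.
\end{equation}
Negative binomial and beta moments give, for $j<M$,
\begin{equation}\label{momb}
\sum_{a'}P(a,a')\,(a')^{\underline j}
=\frac{(M+1)_j\,(a+1)_j}{(M-1)^{\underline j}} .
\end{equation}
In particular, each step multiplies the mean of $a_j+(M+1)/2$ by
$\rho=(M+1)/(M-1)$. Hence $\E_{a,b}h_j\le\rho^k(a+2M)$ for $j\le k$, and
Jensen's inequality gives
\[
I_k\ge\frac M{\varepsilon w\rho^k}\,e^{-2xw\rho^k/L}.
\]
As $k<L=O(M)$, the two bounds show that $\varepsilon wI_k/M=1+O(k/L)$.

The $k$th term of (\ref{exact}) is the integral over $\alpha,\alpha'$ of
\begin{equation}\label{split}
(L-k)\varepsilon^2I_k=\Big(1-\frac kL\Big)\frac xw
+\frac1L\Big(1-\frac kL\Big)\Big[\frac{x^2I_k}{M^2}-\frac{xL}w\Big].
\end{equation}
The first part is linear in $x$ and does not affect $G_N$. The square
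bracket is $O(k/w)$, and $\iint(k/w)\,d\alpha\,d\alpha'\le2$.

(ii) Now let $k/L\to s>0$. By (\ref{mom}) and (\ref{momb}), one step of
$y=b/M$ (upper signs) or $y=a/M$ (lower signs) has mean and second moment
\[
\frac{1\mp2y}M+O(M^{-2})
\qquad{\rm and}\qquad
\frac{2y(1\mp y)}M+O(M^{-2}).
\]
Its fourth moment is $O(M^{-2})$. All three estimates are locally uniform
in $y$.

We apply the diffusion approximation for Markov chains \cite{StV}, with
time step $1/L$. It gives weak convergence of paths when the starting
points converge, the first two step moments per unit time converge locally
uniformly to the coefficients of a well-posed diffusion, and the fourth
moment per unit time vanishes. Hence $b_j/M$ and $a_j/M$ converge to
independent copies of $X^{\rm f}$ and $X^{\rm b}$.

To control large starting points $a>AM$, use the convexity bound behind
(\ref{up}), then the symmetry of $P$, and then Markov's inequality. Their
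contribution to $I_k/M^2$ is at most
\[
\frac1M\sum_{a'\ge0}e^{-\varepsilon wa'}\,\frac{\rho^k(a'+M)}{AM}=O(1/A),
\]
because $\varepsilon wM\to xs>0$. Therefore
$I_k/M^2\to F_s^{\rm f}(x)F_s^{\rm b}(x)$.

(iii) Dominated convergence in (\ref{split}) now shows that $z(x)$, minus a
suitable affine function of $x$, converges for each $x>0$ to
\[
x\log x+\int_0^1(1-s)\big[x^2F^{\rm f}_sF^{\rm b}_s-x/s\big]\,ds .
\]
By (\ref{G}), $G_N=z''$ is positive and decreasing on $(0,\infty)$. So
$G_N(x)$ is at most the second difference quotient of $z$ at
$x/3,\,2x/3,\,x$, which stays bounded. Moreover,
$|G_N(x)|\le G_N({\rm Re}\,x)$. Vitali's theorem gives locally uniform
convergence in the half-plane, together with the derivatives. $\square$

At $\ell=0$ the diffusions do not move. Then
$F^{\rm f}_s=(1-e^{-xs})/(xs)$ and $F^{\rm b}_s=1/(xs)$, so (\ref{cross})
gives $G(x)=(1-e^{-x})/x^2$. This is the Laplace transform of the
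Wigner--Dyson form factor $\min(s,1)$, in agreement with Ref.~\cite{K}.

{\it Consequences and open cases}.---(i) The scale $L/M\to0$ in Theorem~2
is sharp. At $n=1$, Eq.~(\ref{chain}) is an expectation for the stationary
chain $\Theta$ with $K=M$. If $L/M\to\ell\in(0,\infty)$, the diffusion
approximation gives $\hat Z_1^M\to F_1^{\rm f}(x)$. By the strict Jensen
inequality, this is smaller than $\int_0^1e^{-xy}dy=\tau_1(x)$.

(ii) The factorisation of Ref.~\cite{SV} persists for the correlation
between the two ends of the chain. Dividing (\ref{toda}) by $n^2$ gives
\[
\lim_{n\to0}n^{-2}\,\vartheta_1\vartheta_LZ_n^M
=\Big(\frac{M^2}{4M^2-1}\Big)^{L-1}t_1\cdots t_L\;Z_1^{M-1}Z_{-1}^{M+1}.
\]

(iii) Theorem~4 takes $n\to0$ before the limit of large size, which is the
order that defines the Green's function. For $\ell>0$ and fixed noninteger
$n$, the large-size limit of (\ref{main}) is not established here.

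(iv) The proofs rely on Haar unitary gates and on having one retarded and
one advanced energy. Higher correlation functions, other symmetry classes,
and universality of (\ref{cross}) among band matrices are not treated.

\end{document}
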